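# Meta-Learning without a Split: Local Adaptation Leads to Trace Norm Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated and meta-learning methods let each client adapt a shared model to its own data and then average the results, holding no data out. If the model is wide and each client has few samples, every full-rank representation fits all of the data. It has therefore been unclear whether such methods can learn a low-dimensional representation without a train–validation split, a width constraint or a penalty on the size of the representation. We prove that they can, for two methods on two-layer linear networks. For any inputs, almost all labels and every full-rank initialization, the adapted predictors converge to an interpolant of minimum trace norm. When many noiseless Gaussian tasks share a $k$-dimensional subspace of $\mathbb R^d$ and $d>k(k+1)$, all tasks are recovered exactly if and only if each has at least $2k+1$ samples. With label noise and as few as one sample per training task, the learned representation gives new tasks a sample complexity that does not grow with $d$.

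## 1 Introduction

Meta-learning uses many small datasets to learn a representation on which new tasks are easy. Most methods split each dataset, adapting on one part and updating the shared model on the other. Reptile [17], FedProx [14] and Meta-MinibatchProx [23] make no such split, and still work well in practice. Bai et al. [3] asked whether the split is necessary. They showed that it is not when the tasks are noiseless linear regressions and only a common mean is learned.

For representation learning, the evidence has pointed the other way. Saunshi, Gupta and Hu [19] studied a wide linear network on tasks that share a $k$-dimensional subspace. They proved that near-minimizers of the split objective have rank $k$. The unsplit objective, in contrast, has full-rank near-minimizers that need $\Omega(d)$ samples on a new task. They concluded that an unsplit method must rely on explicit regularization, a rank constraint, or a bias of the training algorithm, and did not determine whether a suitable bias exists. Later work treats the split as what prevents a poor full-rank representation [22]. This leaves the following question:

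> *Can training dynamics alone produce a low-dimensional representation when the network is wide and every task can overfit its few samples?*

We show that they can. Our starting point is an idea of Collins, Hassani, Mokhtari and Shakkottai [8]. Local training makes the clients' heads diverse, and averaging then multiplies the representation by a matrix built from second moments of those heads. In their narrow network this matrix contracts the error. In a wide network we find that it expands the representation, and that the competition among expanding directions solves a convex program. We establish three results.

- **An exact implicit bias.** For finitely many clients with arbitrary fixed inputs and almost any labels, the adapted predictors converge to a minimum trace norm interpolant. This holds for every full-rank initialization, of any scale.
- **A sharp sample threshold.** For many noiseless Gaussian tasks, exact recovery holds above $2k+1-k(k+1)/d$ samples per task and fails below it.
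- **Transfer without a split.** On the noisy instance of [19], the number of samples that a new task needs stays bounded as $d$ grows.

### 1.1 Related work

Earlier trajectory analyses avoid overfitting by assumption or by a split. The main theorem of [8] takes width $k$ and population gradients, and FedRep [7] is also analyzed at width $k$. Saunshi et al. [20] analyze Reptile on a wide network for $k=1$ with population losses. Yüksel, Boursier and Flammarion [22] allow a wide network and few samples. They use a split, infinitely many isotropic tasks and Gaussian inputs, and they leave finitely many tasks and general inputs open for their algorithm. Theorem 1 needs none of these assumptions.

Explicit trace norm regularization for multi-task learning is studied in [2, 4], and we use its variational form from [2]. The error bound of [4] does not vanish for noiseless data. Sharp recovery thresholds for dense Gaussian measurements [9] do not cover measurements that each involve only one task. Gunasekar et al. [10] conjectured that gradient descent on a factorized least squares problem minimizes the trace norm as the initialization tends to zero. That conjecture is false [15]. For the methods below, its conclusion holds without small initialization.

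Several tools are borrowed. A normalized objective and a Łojasiewicz inequality give directional convergence in classification [16, 12]. Deducing global optimality from an expanding direction appears in [6, 11], under convergence assumptions. Generic nondegeneracy comes from semidefinite programming [1], and dual certificates from matrix completion [5].

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the spectral (or Euclidean), Frobenius and trace norms. The column space, row space and pseudoinverse of $A$ are $\operatorname{col}(A)$, $\operatorname{row}(A)$ and $A^+$. We abbreviate $\frac1M\sum_{i=1}^M$ as $\operatorname{avg}_i$.

## 2 Problem Formulation

There are $M$ clients, one per task. Client $i$ holds $X_i\in\mathbb R^{n_i\times d}$ and $y_i\in\mathbb R^{n_i}$. The model has a representation $B\in\mathbb R^{d\times p}$ with $p\ge d$ and a head $w\in\mathbb R^p$. The local loss is
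$$f_i(B,w)=\tfrac12\|X_iBw-y_i\|^2 .$$
On round $t$, each client uses all of its data to compute $(B_{t,i},w_{t,i})$ from $B_t$, and the server sets
$$B_{t+1}=\operatorname{avg}_iB_{t,i}.$$
Heads are recomputed from scratch on every round, as for stateless clients [21]. We consider two local rules.

**Full adaptation.** For $\mu>0$, the client computes
$$(B_{t,i},w_{t,i})=\arg\min_{B,w}\ f_i(B,w)+\tfrac\mu2\big(\|B-B_t\|_F^2+\|w\|^2\big).$$
This is the FedProx or Meta-MinibatchProx step from a zero head. For $\mu=0$, the client takes the point nearest to $(B_t,0)$ with $f_i=0$, which is the projection form of Reptile [17, Section 5.2]. Put $\eta=1$ for this rule.

**Head adaptation.** For $\mu,\alpha>0$, the client computes
$$w_{t,i}=\arg\min_w\ f_i(B_t,w)+\tfrac\mu2\|w\|^2,\qquad B_{t,i}=B_t-\alpha\nabla_Bf_i(B_t,w_{t,i}).$$
This is first-order ANIL [18] with the ridge solver of [19] and no split. Put $\eta=\alpha\mu$ for this rule.

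**Trace norm minimization.** Let $\Theta_t\in\mathbb R^{d\times M}$ have the adapted predictors $B_{t,i}w_{t,i}$ as its columns. Call $\Theta=[\beta_1,\dots,\beta_M]$ *feasible* if $X_i\beta_i=y_i$ for all $i$. We compare $\Theta_t$ with the solutions of
$$\min\{\|\Theta\|_{\rm tr}:\Theta\text{ feasible}\}.\tag{1}$$

## 3 Main Results

The first result uses no model for the data.

**Assumption 1 (Rank and step size).** Each $X_i$ has full row rank, and some $y_i$ is nonzero. The matrix $B_0$ has rank $d$, with $d$-th singular value $\sigma_0$. For head adaptation, $\alpha\le\sigma_0^2/(3\operatorname{avg}_i\|y_i\|^2)$.

**Definition 1 (Multiplier and regularity).** Let $\mathcal R$ be the space of $d\times M$ matrices whose $i$-th column lies in $\operatorname{row}(X_i)$ for all $i$. Let $\Theta$ be feasible with compact SVD $USV^\top$. A *multiplier* of $\Theta$ is a matrix $Z\in\mathcal R$ with $U^\top Z=V^\top$ and $ZV=U$. We call $\Theta$ *regular* if $Z=0$ is the only element of $\mathcal R$ with $U^\top Z=0$ and $ZV=0$.

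Differences of feasible matrices are orthogonal to $\mathcal R$. A multiplier of $\Theta$ therefore satisfies
$$\langle Z,\Theta'\rangle=\|\Theta\|_{\rm tr}\quad\text{for every feasible }\Theta'.\tag{2}$$
In particular, $\Theta$ solves (1) if it has a multiplier with $\|Z\|\le1$.

**Theorem 1 (Implicit trace norm minimization).** *Under Assumption 1, both local rules have the following properties.*

*(i) $\Theta_t$ converges to a feasible matrix $\Theta_\infty$, and*
$$\frac{B_tB_t^\top}{2\sqrt{\eta t}}\longrightarrow\Big(\frac1M\Theta_\infty\Theta_\infty^\top\Big)^{1/2}.\tag{3}$$
*The limit $\Theta_\infty$ has a multiplier with $\|Z\|_F^2\le d$. It has the least trace norm among feasible matrices whose columns lie in $\operatorname{col}(\Theta_\infty)$.*

*(ii) If $\Theta_\infty$ is regular, it solves (1). For any fixed $X_1,\dots,X_M$ and Lebesgue-almost every $(y_1,\dots,y_M)$, every feasible matrix is regular.*

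**The initialization is forgotten.** The exceptional set of labels does not depend on $B_0$, $p$, $\mu$ or $\alpha$. Label noise with a density avoids it almost surely. By (3), the normalized representation has the same column space in the limit as the predictors.

To see when this is the true subspace, we use the standard multi-task model.

**Assumption 2 (Shared subspace).** Let $1\le k,n<d$, and let $B_*\in\mathbb R^{d\times k}$ have orthonormal columns. The heads $w_{*,i}\in\mathbb R^k$ are i.i.d. with finite second moment, and their law gives no mass to any proper linear subspace. The matrices $X_i\in\mathbb R^{n\times d}$ and the vectors $\zeta_i\in\mathbb R^n$ have i.i.d. standard Gaussian entries, independent of the heads. The labels are $y_i=X_iB_*w_{*,i}+\sigma\zeta_i$.

Let $\Theta_*$ have columns $\beta_{*,i}=B_*w_{*,i}$. Put $P_*=B_*B_*^\top$ and $P_\perp=I-P_*$.

**Theorem 2 (Sharp threshold).** *Suppose Assumption 2 holds with $\sigma=0$, and let*
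$$n_*=2k+1-\frac{k(k+1)}d .$$
*Almost surely, for all sufficiently large $M$, the following holds for every run satisfying Assumption 1.*

*(i) If $n>n_*$, then $\Theta_\infty=\Theta_*$. The limit in (3) has rank $k$ and column space $\operatorname{col}(B_*)$.*

*(ii) If $n<n_*$, then $\Theta_\infty\ne\Theta_*$.*

**About twice the oracle's samples suffice.** For $d>k(k+1)$, recovery holds exactly when $n\ge2k+1$. A client that was given $B_*$ would need $k$ samples. The threshold does not depend on the conditioning of the tasks, and the algorithms are not told $k$.

The last result concerns the instance of [19]. Draw a new task with $n'$ samples, and fit a head $\hat w$ on $B$ by ridge regression. As in that paper, let $\mathcal E(B,n')$ be the infimum over ridge parameters of the excess risk $\mathbb E\|B\hat w-\beta_{*,\rm new}\|^2$.

**Theorem 3 (Transfer with noisy labels).** *Suppose Assumption 2 holds with $w_{*,i}\sim\mathcal N(0,I_k)$ and $\sigma>0$. There are $r_0$ and $d_0$, depending only on $(k,n,\sigma)$, such that for each $d\ge d_0$ the following holds with some $r\in[0,r_0]$. Almost surely, for any runs satisfying Assumption 1,*
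$$\lim_{M\to\infty}\lim_{t\to\infty}\frac{B_tB_t^\top}{\|B_t\|_F^2}=\frac1{k+r}\Big(P_*+\frac r{d-k}P_\perp\Big),$$
*and for every $n'\ge k+2$,*
$$\limsup_{M\to\infty}\limsup_{t\to\infty}\mathcal E(B_t,n')\le\frac{(\sigma^2+r_0)k}{n'-k-1}+\frac{r_0n'}{d-k}.$$

**The split is not necessary.** Fix $(k,n,\sigma)$ and a target risk $\epsilon\in(0,1)$. For all large $d$, a new task needs $O(1/\epsilon)$ samples, compared with $\Omega(d/\epsilon)$ for the bad representations of [19]. Their guarantee for the split objective has a better constant, but it assumes $n=\Omega(k)$ and small noise. Theorem 3 allows $n=1$ and any positive noise level.

**Scope.** The results are asymptotic and assume exact local solves. They do not cover plain local gradient descent, or differentiation through the ridge solver. We do not decide the boundary case $n=n_*$, or whether the exceptional labels in Theorem 1 can actually lead to a suboptimal limit.

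## 4 Intuitions and Proof Sketch

**Global update.** Under either rule there is a vector $\lambda_i\in\operatorname{row}(X_i)$ such that $B_{t,i}=B_t+\lambda_iw_{t,i}^\top$ and $w_{t,i}=B_t^\top\lambda_i/s_i$, with $s_i\in(0,1]$. Hence
$$B_{t+1}=(I+\Lambda_t)B_t,\qquad\Lambda_t=\operatorname{avg}_i\lambda_i\lambda_i^\top/s_i\succeq0.\tag{4}$$
Here $B_t^\top\Lambda_tB_t=\operatorname{avg}_is_iw_{t,i}w_{t,i}^\top$ is a second moment of the adapted heads. This is the mechanism of [8]: clients with opposite labels have opposite heads, so their changes to the representation add up.

**Growth selects a direction.** The update is also a gradient step on the average cost of adaptation. That cost tends to zero along every full-rank ray, so its value does not identify a good representation. We show that the cost times $\|B_t\|_F^2$ decreases up to summable errors. It follows that the direction of $B_t$ converges.

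**The determinant controls overfitting.** The normalized representation may become singular, and the rescaled vectors $\lambda_i$ could then blow up. But $\operatorname{tr}\Lambda_t$ governs the growth of $\log\det(B_tB_t^\top)$, which is at most $d\log\|B_t\|_F^2$. This gives a multiplier with $\|Z\|_F^2\le d$. Below $n_*$ samples the ground truth has no such multiplier, which proves the negative half of Theorem 2.

**Full rank forces optimality.** At a regular limit, the rescaled $\Lambda_t$ approaches a multiple of $ZZ^\top$, up to summable errors. If $\|Z\|>1$, the product of the matrices $I+\Lambda_t$ would grow faster than $B_t$ does. This is impossible because $B_0$ has rank $d$. Appendix A gives the full proofs.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

For head adaptation, replacing $(B,w,\mu,\alpha)$ by $(cB,w/c,c^2\mu,c^2\alpha)$ maps runs to runs. It preserves the predictors and Assumption 1, and multiplies $\eta$ by $c^4$. We may thus assume $\eta=1$.

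Put $\omega=1$ for full adaptation and $\omega=0$ for head adaptation. In both cases the client solves, at $B=B_t$, the problem
$$\phi_i(B)=\min\Big\{\tfrac12\big(\|D\|_F^2+\|w\|^2+\|e\|^2\big):X_i(B+\omega D)w+\sqrt\mu\,e=y_i\Big\}.\tag{5}$$
Below, $C$ and $c$ are positive constants that may depend on everything except $t$. We use the following notation.

| Notation | Definition |
|---|---|
| $\Phi,\ \Psi$ | $\Phi(B)=\operatorname{avg}_i\phi_i(B)$ and $\Psi(B)=\lVert B\rVert_F^2\,\Phi(B)$ |
| $\Phi_t,\ \Psi_t$ | their values at $B_t$ |
| $N_t,\ \bar B_t$ | $\lVert B_t\rVert_F^2$ and $B_t/\sqrt{N_t}$ |
| $G_t,\ u_t$ | $B_{t+1}-B_t$ and $\operatorname{tr}\Lambda_t$ |
| $R_t,\ G_t^\perp$ | $\langle G_t,B_t\rangle$ and $G_t-(R_t/N_t)B_t$ |
| $h_t,\ H_t$ | $N_t^{-2}$ and $\sum_{j<t}h_j$ |
| $g_t$ | $N_t^{3/2}\lVert G_t^\perp\rVert_F$ |

Lemmas 1–4 show that $\bar B_t$ converges. Lemma 5 proves part (i) of the theorem, and Lemmas 6 and 7 prove part (ii).

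**Lemma 1.** *Let $B$ have rank $d$. There is $a_i$, with $\lambda_i=X_i^\top a_i$ and $s_i=1-\omega\|\lambda_i\|^2>0$, such that the unique minimizer in (5) is*
$$w_i=B^\top\lambda_i/s_i,\qquad D_i=\omega\lambda_iw_i^\top,\qquad e_i=\sqrt\mu\,a_i.$$
*On matrices of rank $d$, the function $\phi_i$ is semialgebraic and $C^1$, with $\nabla\phi_i(B)=-\lambda_iw_i^\top$.*

*Proof.* Drop the index $i$, and regard $\lambda,s,w,D,e$ as the stated functions of $a$. On $\{s>0\}$ define
$$q(a)=a^\top y-\tfrac\mu2\|a\|^2-\frac{\|B^\top\lambda\|^2}{2s}.$$
Since $B^\top X^\top$ is injective, $q$ tends to $-\infty$ at the boundary and at infinity, locally uniformly in $B$. So it has a maximizer $a$. The equation $\nabla q(a)=0$ reads $y=\mu a+X(B+\omega\lambda w^\top)w$, so $(D,w,e)$ satisfies the constraint in (5).

For any $(D',w',e')$ satisfying that constraint, add the zero quantity $a^\top(y-X(B+\omega D')w'-\sqrt\mu e')$ to its cost. Completing squares shows that the cost equals
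$$q(a)+\tfrac12\|D'-\omega\lambda w'^\top\|_F^2+\tfrac s2\|w'-w\|^2+\tfrac12\|e'-e\|^2 .$$
Thus $(D,w,e)$ is the unique minimizer and $\phi=\max q$. The vector $w$ determines $\lambda/s$, and hence $a$, so the maximizer is also unique. Danskin's theorem gives continuous differentiability and the gradient. Semialgebraicity follows from (5) by the Tarski–Seidenberg theorem. ∎

For head adaptation, $-\alpha\nabla_Bf_i(B_t,w_i)=\alpha\mu\lambda_iw_i^\top=\lambda_iw_i^\top$. So both rules satisfy (4), and
$$G_t=\Lambda_tB_t=\operatorname{avg}_i\lambda_iw_i^\top=-\nabla\Phi(B_t).$$
By induction, the $d$-th singular value of $B_t$ is at least $\sigma_0$. In particular, $\|\lambda_i\|\le\|w_i\|/\sigma_0$.

**Lemma 2.** $\Phi_{t+1}\le\Phi_t-\max\{\tfrac12,\,1-3\Phi_t/\sigma_0^2\}\,\|G_t\|_F^2$.

*Proof.* Let
$$A_i=B_{t+1}+\omega D_i=(I+\Lambda_t+\omega\lambda_i\lambda_i^\top/s_i)B_t,\qquad\delta_i=-A_i^+G_tw_i.$$
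The $d$-th singular value of $A_i$ is at least $\sigma_0$, so $\|\delta_i\|\le\|G_t\|_F\|w_i\|/\sigma_0$. The triple $(D_i,w_i+\delta_i,e_i)$ satisfies the constraint in (5) at $B_{t+1}$. Since $w_i=(A_i-G_t)^\top\lambda_i$, its cost exceeds $\phi_i(B_t)$ by
$$-\lambda_i^\top G_tw_i-\lambda_i^\top G_t\delta_i+\tfrac12\|\delta_i\|^2\le-\lambda_i^\top G_tw_i+\frac{3\|w_i\|^2}{2\sigma_0^2}\|G_t\|_F^2 .$$
Use $\|w_i\|^2\le2\phi_i(B_t)$ and average to get the factor $1-3\Phi_t/\sigma_0^2$.

If $\omega=0$, taking $w=0$ in (5) gives $\Phi_t\le\frac\alpha2\operatorname{avg}_i\|y_i\|^2\le\sigma_0^2/6$, so this factor is at least $\frac12$. If $\omega=1$, the triples $(D_i-G_t,w_i,e_i)$ satisfy the constraints at $B_{t+1}$, and their average cost is $\Phi_t-\frac12\|G_t\|_F^2$. ∎

**Lemma 3.** *We have $N_t^2\asymp t+1$, $\Psi_t\to\Psi_\infty>0$ and $\sum_th_tg_t^2<\infty$. Moreover,*
$$\sum_tu_tN_t^{-b}<\infty\quad\text{for every }b>0.\tag{6}$$

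*Proof.* By Lemma 2, $\Phi_t$ and the heads are bounded. Lemma 1 gives
$$R_t=\operatorname{avg}_is_i\|w_i\|^2,\qquad2\Phi_t-R_t=\operatorname{avg}_i\big(2\omega\|\lambda_i\|^2\|w_i\|^2+\mu\|a_i\|^2\big).$$
Also $R_t=\operatorname{tr}(B_t^\top\Lambda_tB_t)$ and $\|a_i\|\le C\|\lambda_i\|$. Hence
$$\sigma_0^2u_t\le R_t\le2\Phi_t\le R_t+Cu_t\le C'R_t,\qquad\|G_t\|_F^2\le u_tR_t.\tag{7}$$
So $u_t$ is bounded, and $N_{t+1}-N_t=2R_t+\|G_t\|_F^2\asymp\Phi_t$.

Let $\ell_t=\log\det(B_tB_t^\top)$. Then $\ell_t\le d\log N_t$, and (4) gives
$$2\log(1+u_t)\le\ell_{t+1}-\ell_t\le2u_t.\tag{8}$$
Thus $u_tN_t^{-b}\le C(\ell_{t+1}-\ell_t)e^{-b\ell_{t+1}/d}$. Comparison with $\int_{\ell_0}^\infty e^{-bx/d}\,dx$ proves (6).

Next, $\|G_t\|_F^2=\|G_t^\perp\|_F^2+R_t^2/N_t$. Lemma 2 and (7) give
$$\Phi_{t+1}\le\Phi_t(1-cR_t/N_t),\qquad N_{t+1}\le N_t(1+CR_t/N_t).$$
So $\Phi_tN_t^b$ is nonincreasing for $b=c/C$. Using the other factor in Lemma 2, we get
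$$\begin{aligned}\Psi_{t+1}&\le N_t\Phi_{t+1}+(2R_t+\|G_t\|_F^2)\Phi_t\\&\le\Psi_t-N_t\|G_t^\perp\|_F^2+R_t(2\Phi_t-R_t)+C\Psi_t\|G_t\|_F^2\\&\le\Psi_t-h_tg_t^2+C\Psi_tu_t(N_t^{-1}+\Phi_t).\end{aligned}$$
Since $\Phi_t\le CN_t^{-b}$, (6) shows that $\Psi_t$ is bounded above.

For a client with $y_i\ne0$, the constraint in (5) gives $\|y_i\|\le C(1+\sqrt{N_t})\sqrt{\Phi_t}$. As $N_t\ge N_0>0$, this yields $\Psi_t\ge c$. Therefore $N_{t+1}-N_t\asymp1/N_t$, and so $N_t^2\asymp t+1$. The last display now becomes
$$\Psi_{t+1}\le\Psi_t-h_tg_t^2+C_1u_t/N_t.\tag{9}$$
The remaining claims follow from (6) and (9). ∎

**Lemma 4.** *We have $\sum_th_tg_t<\infty$, and $\bar B_t$ converges to a matrix $\bar B$.*

*Proof.* We use the Łojasiewicz inequality for bounded open sets [13, Theorem ŁI]. If $f$ is semialgebraic and $C^1$ on such a set, there are $C,\delta>0$ and $\theta\in(0,1)$ such that $|f(x)|^\theta\le C\|\nabla f(x)\|$ whenever $|f(x)|<\delta$.

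Apply this to $f(x)=\Psi\big(x/(1-\|x\|_F)\big)-\Psi_\infty$ on the rank-$d$ matrices with $\|x\|_F<1$. At the point corresponding to $B_t$, this change of variables stretches tangential directions by $1+\sqrt{N_t}$ and the radial direction by $(1+\sqrt{N_t})^2$. Also,
$$\nabla\Psi(B_t)=(2\Phi_t-R_t)B_t-N_tG_t^\perp.$$
By (7), for all large $t$,
$$|\Psi_t-\Psi_\infty|^\theta\le C(g_t+N_t^{3/2}u_t).$$

Let $\xi_t=C_1\sum_{j\ge t}u_j/N_j$ and $E_t=\Psi_t-\Psi_\infty+\xi_t$. By (6) and the monotonicity of $N_t$, we have $\xi_t\le CN_t^{-1/2}$. By (9), $E_t-E_{t+1}\ge h_tg_t^2$, so $E_t$ decreases to zero. For large $t$,
$$E_t^\theta\le C(g_t+m_t),\qquad m_t:=N_t^{3/2}u_t+N_t^{-\theta/2}.$$
Lemma 3 gives $\sum_th_tm_t<\infty$, which handles the rounds with $g_t\le m_t$. On every other large round, $E_t>0$, and concavity gives
$$E_t^{1-\theta}-E_{t+1}^{1-\theta}\ge(1-\theta)E_t^{-\theta}h_tg_t^2\ge c\,h_tg_t.$$
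Summing proves $\sum_th_tg_t<\infty$. Finally, $B_{t+1}=(1+R_t/N_t)B_t+G_t^\perp$ implies
$$\|\bar B_{t+1}-\bar B_t\|_F\le\|G_t^\perp\|_F/\sqrt{N_t}=h_tg_t.\qquad∎$$

**Lemma 5.** *Theorem 1(i) holds.*

*Proof.* On round $t$, define
$$W_t=\sqrt{N_t}\,[w_1,\dots,w_M],\qquad L_t=N_t[\lambda_1,\dots,\lambda_M]\in\mathcal R,\qquad\rho=\sqrt{2M\Psi_\infty}.$$
We have $\|W_t\|_F^2\le2M\Psi_t$. Hence $w_i,\lambda_i,a_i,u_t\to0$ and $s_i\to1$. Also $MN_tR_t=\|W_t\|_F^2+o(1)$. The identities $B_t^\top\lambda_i=s_iw_i$ and $L_tW_t^\top=MN_t^{3/2}G_t$ give
$$\bar B_t^\top L_t=W_t+o(1),\qquad L_tW_t^\top=\|W_t\|_F^2\bar B_t+O(g_t)+o(1).\tag{10}$$

*A bounded subsequence.* Lemma 3 gives $H_t\to\infty$. By (7), $\log(N_{t+1}/N_t)\le2(2+u_t)\Psi_th_t$, so
$$\log N_t\le\big(2\rho^2/M+o(1)\big)H_t.\tag{11}$$
Combine this with (8), $\ell_t\le d\log N_t$ and $u_t\ge h_t\|L_t\|_F^2/M$ to get
$$\limsup_{t\to\infty}\frac1{H_t}\sum_{j<t}h_j\|L_j\|_F^2\le d\rho^2 .$$
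Since $\sum_th_tg_t^2<\infty$, it follows that $\liminf_t(\|L_t\|_F^2+mg_t^2)\le d\rho^2$ for every integer $m\ge1$. So along some subsequence, $g_t\to0$ and $L_t\to L\in\mathcal R$, with $\|L\|_F^2\le d\rho^2$.

Along this subsequence $N_tu_t=O(1/N_t)$, so (7) gives $\|W_t\|_F^2\to\rho^2$. By (10), $W_t$ tends along it to a matrix $W$ with
$$\bar B^\top L=W,\qquad LW^\top=\rho^2\bar B,\qquad\|W\|_F=\rho.\tag{12}$$

*Convergence of the predictors.* Let $W'$ be any limit point of the whole sequence $W_t$. Then $\|W'\|_F\le\rho$, and the constraint in (5) shows that $\bar BW'$ is feasible. The same holds for $W$, so
$$\langle W,W'-W\rangle=\langle L,\bar BW'-\bar BW\rangle=0.$$
Thus $\|W'\|_F^2=\rho^2+\|W'-W\|_F^2$, which forces $W'=W$. Hence $W_t\to W$ and $\Theta_t\to\Theta_\infty:=\bar BW$.

*Structure of the limit.* By (12), $WW^\top=\rho^2\bar B^\top\bar B$. Take a compact SVD $\bar B=USO^\top$. Then $W=\rho OSV^\top$ for some $V$ with orthonormal columns, and $\Theta_\infty=\rho US^2V^\top$. So
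$$\|\Theta_\infty\|_{\rm tr}=\rho,\qquad(\Theta_\infty\Theta_\infty^\top)^{1/2}=\rho\bar B\bar B^\top.$$
Since $N_tR_t\to\rho^2/M$, we have $N_{t+1}^2-N_t^2\to4\rho^2/M$. Therefore $N_t\sim2\rho\sqrt{t/M}$, which proves (3).

By (12), $Z=L/\rho$ is a multiplier of $\Theta_\infty$, and $\|Z\|_F^2\le d$. If $\Theta'$ is feasible with columns in $\operatorname{col}(U)$, then (2) gives $\rho=\langle Z,\Theta'\rangle=\langle UV^\top,\Theta'\rangle\le\|\Theta'\|_{\rm tr}$. ∎

**Lemma 6.** *If $\Theta_\infty$ is regular, it solves (1).*

*Proof.* The linear maps $Y\mapsto(\bar B_t^\top Y,YW_t^\top)$ on $\mathcal R$ converge to a map that is injective by regularity. So (10) and (12) give $\|L_t-L\|_F\le Cg_t+o(1)$. Put $\Lambda_\infty=LL^\top/M$. Since $\Lambda_t=h_tL_t\operatorname{diag}(1/s_i)L_t^\top/M$,
$$\varepsilon_t:=\|\Lambda_t/h_t-\Lambda_\infty\|\le b_t+o(1),\qquad b_t:=C(g_t+g_t^2).$$
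Lemmas 3 and 4 give $\sum_th_tb_t<\infty$.

We now use an invariant cone argument of Perron type. Let $\gamma=\|\Lambda_\infty\|$, and let $P$ project onto the top eigenspace of $\Lambda_\infty$. Choose $\delta\in(0,\gamma]$ so that all other eigenvalues are at most $\gamma-\delta$. Choose $t_0$ so that
$$\varepsilon_t\le b_t+\delta/8\ \text{ and }\ h_t\varepsilon_t\le\tfrac1{32}\quad(t\ge t_0),\qquad\sum_{t\ge t_0}h_tb_t\le\tfrac1{32}.$$
Let $x_{t_0}$ be a unit top eigenvector, $x_{t+1}=(I+\Lambda_t)x_t$, and $\chi_t=\|(I-P)x_t\|/\|Px_t\|$. If $\chi_t\le1$, then
$$\begin{aligned}\|Px_{t+1}\|&\ge(1+h_t\gamma-2h_t\varepsilon_t)\|Px_t\|,\\\|(I-P)x_{t+1}\|&\le(1+h_t\gamma-h_t\delta)\|(I-P)x_t\|+2h_t\varepsilon_t\|Px_t\|.\end{aligned}$$
Dividing gives $\chi_{t+1}\le\chi_t+2h_t\max\{4\varepsilon_t-\delta\chi_t,0\}$. If $\chi_t<\frac12$, this is at most $\frac34$. Otherwise it is at most $\chi_t+8h_tb_t$. By induction,
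$$\chi_t\le\tfrac34+8\sum_{t_0\le j<t}h_jb_j\le1\quad\text{for all }t\ge t_0.$$

The lower bound on $\|Px_{t+1}\|$ therefore always applies. As $h_t\to0$, $h_t\varepsilon_t\to0$ and $\sum_{j<t}h_j\varepsilon_j=o(H_t)$, we obtain $\log\|x_t\|\ge(\gamma-o(1))H_t$. On the other hand, $x_t=B_tB_{t_0}^+x_{t_0}$ by (4), so $\|x_t\|\le\sqrt{N_t}/\sigma_0$. Now (11) gives $\gamma\le\rho^2/M$. This means $\|Z\|\le1$, and (2) finishes the proof. ∎

**Lemma 7.** *For fixed $X_1,\dots,X_M$ and almost all labels, every feasible matrix is regular.*

*Proof.* Matrices of rank $j$ form a smooth manifold, whose normal space at $USV^\top$ is $\{Z:U^\top Z=0,\ ZV=0\}$. Restrict the map $\Theta\mapsto(X_i\beta_i)_i$ to this manifold. Its derivative at $\Theta$ is onto exactly when $\mathcal R$ contains no nonzero normal vector. By Sard's theorem its critical values form a null set. Take the union over $j$. ∎

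### A.2 Proof of Theorem 2

Let $\hat\Sigma=\operatorname{avg}_iw_{*,i}w_{*,i}^\top$ and $v_i=\hat\Sigma^{-1/2}w_{*,i}$, and let $V_*$ have rows $v_i^\top/\sqrt M$. Then $V_*^\top V_*=I_k$ and $\Theta_*=B_*(M\hat\Sigma)^{1/2}V_*^\top$. So the multipliers of $\Theta_*$ are the matrices $Z\in\mathcal R$ with
$$B_*^\top Z=V_*^\top,\qquad ZV_*=B_*.$$
Almost surely, $\hat\Sigma$ tends to a positive definite matrix. Each limit below follows from the strong law of large numbers after factoring out the entries of $\hat\Sigma^{-1/2}$.

Let $\Pi_i$ project onto $\operatorname{row}(X_i)$. For $n\ge k$, put $A_i=(B_*^\top\Pi_iB_*)^{-1}$. The shortest $z\in\operatorname{row}(X_i)$ with $B_*^\top z=v$ is
$$\Pi_iB_*A_iv=(B_*+Q_i)v,\qquad Q_i:=P_\perp\Pi_iB_*A_i.$$
Its squared length is $v^\top A_iv$, so $A_i=I+Q_i^\top Q_i$.

**Lemma 8.** *For every unit vector $v$, $\mathbb E[v^\top A_iv]=\kappa$. Here $\kappa=\frac{d-k-1}{n-k-1}$ if $n\ge k+2$, and $\kappa=\infty$ if $n\in\{k,k+1\}$.*

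*Proof.* By rotation invariance, take $v$ to be the first coordinate vector. Let $b_1,\dots,b_k$ be the columns of $B_*$. The Schur complement formula shows that $1/(A_i)_{11}$ is the squared length of the projection of $b_1$ onto $\operatorname{row}(X_i)\cap\{b_2,\dots,b_k\}^\perp$. This is a uniformly random subspace of dimension $n-k+1$ in a space of dimension $d-k+1$. The squared length thus has law $\operatorname{Beta}(\frac{n-k+1}2,\frac{d-n}2)$. The reciprocal of a $\operatorname{Beta}(a,b)$ variable has mean $(a+b-1)/(a-1)$ if $a>1$, and infinite mean otherwise. ∎

For $k\le n<d$, rearranging shows that $n>n_*$ is equivalent to $k\kappa<d$, and $n<n_*$ to $k\kappa>d$.

**Lemma 9.** *If $n>n_*$, then almost surely $\Theta_*$ is the unique solution of (1) for all large $M$.*

*Proof.* Here $n\ge k+2$. Let $\Pi_i'$ project onto $\operatorname{row}(X_i)\cap\operatorname{col}(B_*)^\perp$. Invariance under orthogonal maps of $\operatorname{col}(B_*)^\perp$ gives
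$$\mathbb EQ_i=0,\qquad\mathbb EQ_iQ_i^\top=\frac{k(\kappa-1)}{d-k}P_\perp,\qquad\mathbb E\Pi_i'=\frac{n-k}{d-k}P_\perp.$$
On $d\times k$ matrices with $\Gamma=P_\perp\Gamma$, the map $\Gamma\mapsto\operatorname{avg}_i\Pi_i'\Gamma v_iv_i^\top$ tends to a positive multiple of the identity. Also $\operatorname{avg}_iQ_iv_iv_i^\top\to0$. So for large $M$ there is a solution $\Gamma_M\to0$ of
$$\operatorname{avg}_i(Q_i-\Pi_i'\Gamma_M)v_iv_i^\top=0.$$

Let $Z_\perp$ have columns $(Q_i-\Pi_i'\Gamma_M)v_i/\sqrt M$. Then $B_*^\top Z_\perp=0$ and $Z_\perp V_*=0$. The matrix $Z=B_*V_*^\top+Z_\perp$ lies in $\mathcal R$, so it is a multiplier of $\Theta_*$. The part of $Z_\perp$ involving $\Gamma_M$ has Frobenius norm at most $\|\Gamma_M\|_F$. Hence
$$\|Z_\perp\|^2\to\frac{k(\kappa-1)}{d-k}<1.$$
Since $ZZ^\top=P_*+Z_\perp Z_\perp^\top$, for large $M$ every unit vector $x$ satisfies $\|Z^\top x\|\le1$, with equality only if $x\in\operatorname{col}(B_*)$.

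By (2), $\Theta_*$ solves (1), and any solution $\Theta$ has $\langle Z,\Theta\rangle=\|\Theta\|_{\rm tr}$. Expanding $\Theta$ in its compact SVD shows that its left singular vectors lie in $\operatorname{col}(B_*)$. Each $X_iB_*$ is injective, so $\Theta=\Theta_*$. ∎

Noiseless labels can lie in the null set of Lemma 7, so we need a substitute for that lemma.

**Lemma 10.** *Almost surely, for every $M\ge k$, each feasible $\Theta$ is regular or satisfies $\operatorname{col}(\Theta)\supseteq\operatorname{col}(B_*)$.*

*Proof.* Condition on the heads. Almost surely any $k$ of them are linearly independent. Let $I=\{i:\beta_i=\beta_{*,i}\}$. If $|I|\ge k$, the second alternative holds.

Fix $I$ with $|I|<k$ and a rank $j$. Let $\mathcal S$ be the set of rank-$j$ matrices that agree with $\Theta_*$ in exactly the columns in $I$. On the rank-$j$ manifold, the map that extracts these columns is a submersion at points of $\mathcal S$. Indeed, these columns are independent, and $Y\Theta$ is a tangent vector for every $Y\in\mathbb R^{d\times d}$. So $\mathcal S$ is a smooth manifold.

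The map
$$(\Theta,X_1,\dots,X_M)\mapsto\big(X_i(\beta_i-\beta_{*,i})\big)_{i\notin I},\qquad\Theta\in\mathcal S,$$
is a submersion, because $\beta_i\ne\beta_{*,i}$ for $i\notin I$. By the parametric form of Sard's theorem, for almost all $(X_i)$ its derivative in $\Theta$ is onto at every zero. In particular, it is onto at every feasible $\Theta\in\mathcal S$.

Let $Z\in\mathcal R$, with columns $z_i=X_i^\top a_i$, be normal to the rank-$j$ manifold at such a $\Theta$. For every $\Delta$ tangent to $\mathcal S$,
$$0=\langle Z,\Delta\rangle=\sum_{i\notin I}a_i^\top X_i\Delta_i.$$
Surjectivity gives $a_i=0$ for $i\notin I$. Then $0=Z\Theta^\top=\sum_{i\in I}z_i\beta_{*,i}^\top$, and independence gives $Z=0$. There are countably many choices of $(M,I,j)$. ∎

*Proof of part (i).* Apply Lemma 10 to $\Theta_\infty$. If it is regular, it solves (1) by Theorem 1(ii). Otherwise its column space contains that of $\Theta_*$, and Theorem 1(i) gives $\|\Theta_\infty\|_{\rm tr}\le\|\Theta_*\|_{\rm tr}$. In both cases Lemma 9 yields $\Theta_\infty=\Theta_*$. ∎

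*Proof of part (ii).* By Theorem 1(i), it suffices to show that $\Theta_*$ has no multiplier with $\|Z\|_F^2\le d$.

If $n<k$, then $B_*^\top\operatorname{row}(X_1)$ is a uniformly random proper subspace of $\mathbb R^k$, independent of $v_1\ne0$. It almost surely misses $v_1$, so there is no multiplier.

If $n\ge k$, every multiplier satisfies $\|Z\|_F^2\ge\operatorname{avg}_iv_i^\top A_iv_i$. Let $A_i^{(T)}$ be $A_i$ with its eigenvalues capped at $T$. By rotation invariance and Lemma 8, $\mathbb EA_i^{(T)}=\kappa_TI$ with $\kappa_T\uparrow\kappa$. Choose $T$ with $k\kappa_T>d$. Then
$$\|Z\|_F^2\ge\operatorname{avg}_iv_i^\top A_i^{(T)}v_i\longrightarrow k\kappa_T>d.\qquad∎$$

### A.3 Proof of Theorem 3

*Reduction to a convex estimator.* Let $\mathcal K=\{K\succeq0:\operatorname{tr}K=1\}$. For $K\in\mathcal K$ define
$$F(K;X,y)=\min\{\|w\|^2:XK^{1/2}w=y\}=\sup_a\big(2a^\top y-a^\top XKX^\top a\big)\in[0,\infty].$$
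This function is convex and lower semicontinuous in $K$. Let $\rho$ be the optimal value of (1). Since $\|K^{1/2}W\|_{\rm tr}\le\|W\|_F$, we have $\sum_iF(K;X_i,y_i)\ge\rho^2$ on $\mathcal K$.

The labels have a density given the inputs. So by Theorem 1, almost surely $\Theta_\infty=USV^\top$ solves (1), and
$$K^{(M)}:=\lim_{t\to\infty}\frac{B_tB_t^\top}{\|B_t\|_F^2}=\frac{USU^\top}\rho.$$
The choice $W=\sqrt\rho\,US^{1/2}V^\top$ attains the bound $\rho^2$. Hence $K^{(M)}$ minimizes $\operatorname{avg}_iF(K;X_i,y_i)$ over $\mathcal K$.

*The limit in $M$.* Let $\bar F(K)=\mathbb EF(K;X,y)$, and assume $d\ge n+2$. Then $\bar F$ is lower semicontinuous and $\bar F(I/d)<\infty$. Wherever $\bar F$ is finite, $XKX^\top$ is almost surely invertible and
$$\bar F(K)=\mathbb E\operatorname{tr}\big[(XKX^\top)^{-1}(XP_*X^\top+\sigma^2I)\big].$$
The trace is strictly convex in $XKX^\top$, and distinct $K$ almost surely give distinct $XKX^\top$. So $\bar F$ has a unique minimizer $K^*$ on $\mathcal K$. It is invariant under all orthogonal maps preserving $\operatorname{col}(B_*)$. Hence, for some $\pi\in[0,1]$, it equals
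$$K_\pi:=\frac\pi kP_*+\frac{1-\pi}{d-k}P_\perp.$$

Wald's consistency argument now applies. By lower semicontinuity and monotone convergence, each $K\ne K^*$ has a neighborhood $\mathcal U$ with $\mathbb E\inf_{\mathcal U}F>\bar F(K^*)$. Finitely many of these cover the complement of any open neighborhood of $K^*$. The strong law of large numbers then gives $K^{(M)}\to K^*$ almost surely, for any choice of empirical minimizers.

*A bound independent of $d$.* Let $X_\parallel=XB_*$, and let $X_\perp$ hold the remaining $d-k$ coordinates of $X$. Fix $\pi<1$ and let $d\to\infty$. Then $X_\perp X_\perp^\top/(d-k)\to I_n$ in probability, and its inverse is bounded in $L^2$ for large $d$. By uniform integrability,
$$\bar F(K_\pi)\to\psi(\pi):=\mathbb E\operatorname{tr}\Big[\Big(\frac\pi kX_\parallel X_\parallel^\top+(1-\pi)I\Big)^{-1}\big(X_\parallel X_\parallel^\top+\sigma^2I\big)\Big].$$
The identities $\mathbb E\operatorname{tr}(X_\parallel X_\parallel^\top)=nk$ and $\mathbb E\operatorname{tr}[(X_\parallel X_\parallel^\top)^2]=nk(n+k+1)$ give the right derivative
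$$\psi'(0)=-n(n+1)<0.$$
So there are $0<\pi_0<\pi_1<1$, depending only on $(k,n,\sigma)$, with $\psi(\pi_1)<\psi(\pi_0)$. For all $d$ beyond some $d_0$, we also have $\bar F(K_{\pi_1})<\bar F(K_{\pi_0})$. By convexity the minimizing $\pi$ exceeds $\pi_0$. The first claim follows with $r=k(1-\pi)/\pi$ and $r_0=k/\pi_0$.

*Risk on a new task.* Now let $(X,y)$ be the $n'$ new samples, and put $\varepsilon=r/(d-k)$. For a representation with $BB^\top=K^*$, take the ridge penalty $\sigma^2\|w\|^2/(k+r)$ on the loss $\|XBw-y\|^2$. The resulting predictor is
$$\hat\beta=(P_*+\varepsilon P_\perp)X^\top T^{-1}y,\qquad T=X_\parallel X_\parallel^\top+\Omega,\qquad\Omega=\varepsilon X_\perp X_\perp^\top+\sigma^2I.$$

Condition on $X$. The vector $B_*^\top\hat\beta=X_\parallel^\top T^{-1}y$ would be the best linear estimate of the true head if the noise had covariance $\Omega$. Its mean squared error would then be at most that of least squares, namely $\operatorname{tr}(X_\parallel^+\Omega(X_\parallel^+)^\top)$. The true noise covariance is $\sigma^2I\preceq\Omega$, which can only lower the error of a fixed linear estimate. Taking expectations over $X$ gives
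$$\mathbb E\|P_*\hat\beta-\beta_{*,\rm new}\|^2\le(r+\sigma^2)\,\mathbb E\operatorname{tr}(X_\parallel^\top X_\parallel)^{-1}=\frac{(r+\sigma^2)k}{n'-k-1}.$$
For the other component, $\operatorname{Cov}(y\mid X)\preceq T$ and $\varepsilon X_\perp X_\perp^\top\preceq T$ give
$$\mathbb E\big[\|P_\perp\hat\beta\|^2\mid X\big]\le\varepsilon^2\operatorname{tr}(T^{-1}X_\perp X_\perp^\top)\le\varepsilon n'.$$

Finally, on $B_t$ use the same ridge parameter multiplied by $\|B_t\|_F^2$. The predictor is then a continuous function of $B_tB_t^\top/\|B_t\|_F^2\in\mathcal K$, and its norm is at most a constant times $\|y\|$. Dominated convergence passes the sum of the two bounds to the iterated limit. ∎
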